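# On minimum contrast estimators based on the clipped unbiased periodogram of Gegenbauer random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased periodogram removes the edge effect in spectral estimation for random fields, but it can be negative. The article determines what happens when its negative values are replaced by zero. On a $T\times T$ grid, the unbiased periodogram is shown to be asymptotically normal and negative on half of the frequencies. The minimum contrast estimator computed from its positive part remains consistent, but its bias is generically of order $1/\log T$. After centring and multiplication by $\log^2T$, the estimator converges to a non-Gaussian law generated by the observations near the four corners of the grid. The results hold for all long-range dependence parameters in $(0,1/2)^2$. The periodogram theorems also cover every stationary Gaussian field on $\mathbb Z^2$ with a positive Lipschitz spectral density.

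## 1 Introduction

For planar lattice data, the bias of an integrated periodogram has the same order as its standard deviation. Guyon (1982) removed this edge effect by using unbiased sample covariances. These are very variable at large lags, and their Fourier transform need not be nonnegative. The drawbacks were discussed by Dahlhaus and Künsch (1987), who proposed tapering, by Robinson and Vidal Sanz (2006), who discarded large lags, and by Vidal-Sanz (2009). Guillaumin et al. (2022) avoided them by fitting the expected periodogram. Negative values also arise for time series with missing observations, see Chavanne (2026).

Espejo et al. (2015) applied the minimum contrast estimators (MCEs) of Anh et al. (2004) to Gegenbauer random fields. With the unbiased periodogram, they obtained asymptotic normality at rate $T$ for parameters in $(0,1/4)^2$. Tapered MCEs were later studied by Alomari et al. (2017).

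The simulations of Espejo et al. (2015) contain a step that their theory does not cover: negative values of the periodogram are set to zero. We call this operation *clipping*. It reduces or preserves the error at every frequency, and similar corrections are standard for consistent nonparametric estimators, see McElroy and Politis (2022) and Fioravanti and Jentsch (2026). It is therefore natural to ask whether clipping is asymptotically harmless for MCEs.

This article shows that it is not. Clipping turns the polynomial rate into a logarithmic one and the normal limit into a non-Gaussian one. The reason is that the clipped contrast fits the standard deviation of the unbiased periodogram rather than its mean. That standard deviation is asymptotically proportional to the spectral density, which preserves consistency. To the best of our knowledge, earlier limit theory for Guyon's periodogram concerns linear functionals, and none of the limit theorems below has been obtained before, even under short-range dependence.

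The proofs adapt two classical ideas. One is almost orthogonality between scales, used here with Muckenhoupt-type weights. The other is the reduction of a nonlinear functional to its leading Hermite or Appell term, see Taqqu (1975) and Avram and Taqqu (1987).

Section 2 defines the model and the estimator. Section 3 states the main results, and Section 4 proves them. Section 5 examines the bias, and Section 6 lists open problems. The Appendix proves a lemma on Gaussian quadratic forms.

The letters $C$ and $c$ stand for positive constants that may change from line to line.

## 2 Gegenbauer random fields and the clipped periodogram

Let $Y_t$, $t\in\mathbb Z^2$, be a real zero-mean stationary Gaussian field with covariance $\gamma(t)=\int_\Pi e^{it\cdot\lambda}f(\lambda)\,d\lambda$, where $\Pi=[-\pi,\pi]^2$. Throughout the article,

$$f(\lambda)=g(\lambda)f_1(\lambda_1)f_2(\lambda_2),\qquad f_i(x)=|2\cos x-2\cos\nu_i|^{-2d_i}.\tag{1}$$

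Here $0<\nu_i<\pi$, $0\le d_i<1/2$, and $g$ is positive, even and Lipschitz on the torus. The field need not be separable.

The *Gegenbauer random field* has $g=\sigma_\varepsilon^2/(2\pi)^2$ and $d_i>0$. In that case we write $f(\lambda,\theta)$ with $\theta=(d_1,d_2)$, denote the true value by $\theta_0$, and regard $\nu_1,\nu_2$ as known.

Let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$, and put $\tau_i(x)=\min_\pm\langle x\pm\nu_i\rangle$. A frequency $\lambda$ is *regular* if $\lambda_i\notin\{0,\pm\nu_i,\pm\pi\}$ for $i=1,2$. A pair of regular frequencies $\lambda,\lambda'$ is regular if also $\lambda_i\ne\pm\lambda_i'$ for $i=1,2$.

The field is observed on $D_T=\{0,\dots,T-1\}^2$. Guyon's periodogram and its clipped version are

$$I_T^*(\lambda)=\frac1{(2\pi)^2}\sum_{|t_1|,|t_2|<T}\hat\gamma_T(t)e^{-it\cdot\lambda},\qquad I_T^+=\max(I_T^*,0),$$

where

$$\hat\gamma_T(t)=\frac1{n_t}\sum_{s,\,s+t\in D_T}Y_sY_{s+t},\qquad n_t=(T-|t_1|)(T-|t_2|).$$

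The formula printed in Espejo et al. (2015) has a slightly different index range and reflects all lags into the first quadrant. Our results concern Guyon's definition.

As in that paper, take the weight

$$w(\lambda)=|\lambda_1^2-\nu_1^2|^{a_1}|\lambda_2^2-\nu_2^2|^{a_2}w_0(\lambda),\qquad a_1,a_2>1,$$

where $w_0\in C^2(\Pi)$ is positive and even. Put $\sigma^2(\theta)=\int_\Pi f(\lambda,\theta)w(\lambda)\,d\lambda$ and $\Psi(\lambda,\theta)=f(\lambda,\theta)/\sigma^2(\theta)$. The *clipped MCE* $\hat\theta_T^+$ minimizes

$$\hat U_T^+(\theta)=-\int_\Pi I_T^+(\lambda)w(\lambda)\log\Psi(\lambda,\theta)\,d\lambda$$

over $[0,1/2]^2$. The corresponding variance estimator is $\hat\sigma_T^{2+}=\int_\Pi wI_T^+$.

## 3 Asymptotic properties of clipped MCEs

Put

$$L=\sum_{k=1}^T\frac1k-\frac1{2T}=\log T+O(1).$$

For regular $\lambda$, consider the normalized sections $h_1(z)=f(z,\lambda_2)/f(\lambda)$ and $h_2(z)=f(\lambda_1,z)/f(\lambda)$. Define

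$$R_j(r,s)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{h_j(\lambda_j+y)\,dy}{(1-re^{iy})(1-se^{-iy})},$$

$$b_j(\lambda)=\int_0^1\!\!\int_0^1\Big[R_j(r,s)^2-\frac1{(1-rs)^2}\Big]dr\,ds,\qquad b=b_1+b_2.\tag{2}$$

These integrals are real, and the proof of Lemma 3 shows that they converge absolutely.

**Theorem 1.** *Let $f$ satisfy (1). For every regular $\lambda$, as $T\to\infty$,*

$$EI_T^*(\lambda)\to f(\lambda),\qquad \frac{\sqrt{\operatorname{Var}I_T^*(\lambda)}}{f(\lambda)}=2L+b(\lambda)+o(1),\qquad \frac{I_T^*(\lambda)}{2f(\lambda)\log T}\xrightarrow{D}\mathcal N(0,1).$$

*For every measurable $B\subset\Pi$, the area of $\{\lambda\in B:I_T^*(\lambda)<0\}$ converges in probability to half the area of $B$.*

To state the next theorem, call a real bounded function $\phi$ on $\Pi$ a *test function* if its Fourier coefficients satisfy

$$|\hat\phi(t)|\le C(1+|t_1|)^{-1}(1+|t_2|)^{-1}.$$

Let $U^+,\tilde U^+,U^-,\tilde U^-$ be independent copies of $Y$. They represent the field seen from the four corners of $D_T$. For $0<\rho<1$, set

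$$W_\rho^\pm(\lambda)=\frac1{(2\pi)^2}\sum_{k\in\mathbb N_0^2}\frac{\rho^{k_1+k_2+2}e^{i(k_1\lambda_1\pm k_2\lambda_2)}}{(k_1+1)(k_2+1)}\sum_{\substack{j,l\in\mathbb N_0^2\\ j+l=k}}U^\pm_{j_1,\pm j_2}\tilde U^\pm_{l_1,\pm l_2},\tag{3}$$

$$Z_\rho(\phi)=\sum_\pm\int_\Pi\frac{\phi}{f}\Big(|W_\rho^\pm|^2-E|W_\rho^\pm|^2\Big)d\lambda.$$

**Theorem 2.** *Let $f$ satisfy (1), and let $\phi$ be a test function.*

*(a) As $T\to\infty$,*

$$E\int_\Pi\phi I_T^+=\frac1{\sqrt{2\pi}}\int_\Pi\phi f\,\big(2L+\sqrt{\pi/2}+b\big)+o(1).$$

*(b) The mean-square limit $Z(\phi)=\lim_{\rho\uparrow1}Z_\rho(\phi)$ exists, and*

$$\Delta_T(\phi):=L\int_\Pi\phi\,(I_T^+-EI_T^+)\xrightarrow{D}\frac{Z(\phi)}{\sqrt{8\pi}}.$$

*(c) Let $M_T\to\infty$ arbitrarily slowly, and let $\mathcal C_T$ be generated by the observations in the four $M_T\times M_T$ corner squares of $D_T$. Then $\Delta_T(\phi)-E[\Delta_T(\phi)\mid\mathcal C_T]\to0$ in mean square.*

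*(d) If $\phi$ is even and not a.e. zero, then $Z(\phi)$ has a density, and for all large $x$,*

$$e^{-C\sqrt x}\le P(|Z(\phi)|>x)\le e^{-c\sqrt x}.$$

For the Gegenbauer field, define

$$\boldsymbol\phi=w\nabla_\theta\log\Psi,\qquad \mathbf S=\int_\Pi fw\,\nabla_\theta\log\Psi\,(\nabla_\theta\log\Psi)^\top,\qquad \beta=\frac12\mathbf S^{-1}\int_\Pi fb\,\boldsymbol\phi,$$

all at $\theta_0$. Let $\theta_T$ be the non-random minimizer of $E\hat U_T^+$.

**Theorem 3.** *Let $Y$ be a Gegenbauer random field with $\theta_0\in(0,1/2)^2$. Then*

*(a) $\log T\,(\theta_T-\theta_0)\to\beta$ and $\log T\,(\hat\theta_T^+-\theta_0)\xrightarrow{P}\beta$;*

*(b) with $Z$ applied to each coordinate,*

$$\log^2T\,(\hat\theta_T^+-\theta_T)\xrightarrow{D}\tfrac14\mathbf S^{-1}Z(\boldsymbol\phi),$$

*and every nontrivial linear combination of the limit's coordinates has the properties in Theorem 2(d);*

*(c) $\hat\sigma_T^{2+}/\log T\xrightarrow{P}\sqrt{2/\pi}\,\sigma^2(\theta_0)$.*

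Thus $\hat\theta_T^+$ is consistent, while $\hat\sigma_T^{2+}$ diverges. By (b), no admissible weight and no non-random recentring gives a rate faster than $\log^2T$.

## 4 Proofs

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms. Fix $q\in(1,2]$ with $2qd_i<1$ for $i=1,2$, so that $f\in L_q(\Pi)$. Put $\epsilon=(1-1/q)/4$ and

$$p_N(z)=\frac{\sqrt N}{1+N\langle z\rangle},\qquad k_\eta(N,M)=k_\eta(M,N)=\Big(\frac MN+M\eta\Big)^{-\epsilon},\quad 1\le N\le M.$$

**Lemma 1.** *Let $h=f_i$ and $\tau=\tau_i$. For $x,y\ne\pm\nu_i$ and $N,M\ge1$,*

$$\int_{-\pi}^{\pi} h(z)p_N(z-x)p_M(z-y)\,dz\le C\sqrt{h(x)h(y)}\;k_{\langle x-y\rangle}(N,M),\tag{4}$$

$$\int_{-\pi}^{\pi}\Big[|h(z)-h(x)|+h(z)\langle z-x\rangle^{1/2}\Big]p_N(z-x)p_M(z-x)\,dz\le Ch(x)\,k_{\tau(x)}(N,M).\tag{5}$$

*Proof.* We have $h\asymp\tau^{-2d_i}$ and $|h'|\le Ch/\tau$. The average of $h^q$ over any arc centred at $x$ is at most $Ch(x)^q$. This is clear for a radius $\varrho\le\tau(x)/2$. A longer arc lies in $\{\tau\le3\varrho\}$, so its average is at most $C\varrho^{-2qd_i}\le Ch(x)^q$.

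Hence the averages of $h$ are at most $Ch(x)$. Therefore $\int h(z)P(z-x)\,dz\le Ch(x)\int P$ whenever $P\ge0$ is nonincreasing in $\langle z\rangle$. Applying this to $p_N^2$ and to $\min(p_N^2,p_N^2(\eta))$ gives

$$\int h(z)p_N^2(z-x)\,dz\le Ch(x),\qquad \int_{\langle z-x\rangle>\eta}h(z)p_N^2(z-x)\,dz\le\frac{Ch(x)}{N\eta}.\tag{6}$$

Assume $N\le M$. To prove (4), put $D=1/N+\langle x-y\rangle$, $\eta=\frac12D(MD)^{-1/2}\le D/2$, and $S=\{z:\langle z-y\rangle\le\eta\}$. By the Cauchy–Schwarz inequality and (6), the integral outside $S$ is at most $C\sqrt{h(x)h(y)}(MD)^{-1/4}$.

On $S$ we have $p_N^2(z-x)\le4/D$ and $\langle z-x\rangle\le2D$. Hölder's inequality gives

$$\int_Sh(z)p_N^2(z-x)\,dz\le Ch(x)(\eta/D)^{1-1/q}\le Ch(x)(MD)^{-2\epsilon}.$$

Another application of the Cauchy–Schwarz inequality proves (4).

The bracket in (5) is at most $C(h(z)+h(x))$. Applying (4) to $h$ and to the constant $1$ bounds the integral by $Ch(x)(M/N)^{-\epsilon}$. This suffices if $N\tau(x)\le1$.

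Otherwise, take $\eta=\frac12\tau(x)(M\tau(x))^{-1/2}$. For $\langle z-x\rangle\le\eta$, the bracket is at most $Ch(x)(M\tau(x))^{-1/4}$, while $\int p_Np_M\le2$. By (6), the remaining integral is also at most $Ch(x)(M\tau(x))^{-1/4}$. ∎

Let $K_x$ be the $T\times T$ matrix with entries $e^{i(s-t)x}/(T-|s-t|)$, and put $K_\lambda=K_{\lambda_1}\otimes K_{\lambda_2}$. If $\mathbf Y$ is the vector of observations, then

$$I_T^*(\lambda)=(2\pi)^{-2}\,\mathbf Y^\top K_\lambda\mathbf Y.$$

The next lemma decomposes $K_x$ by scale. Introduce the vectors

$$e_z=(e^{itz})_t,\qquad u_r=(r^te^{itx})_t,\qquad v_r=(r^{T-1-t}e^{itx})_t,\qquad 0\le t<T.$$

Let $\Omega$ consist of two copies of $[0,1)$ and one extra point. A point $r$ of either copy has *scale* $N=\min(T,1/(1-r))$, and the measure there is $d\omega=N\,dr$. The extra point has scale $T$ and mass one.

**Lemma 2.** *There are matrices $a_\omega,c_\omega$ with $T$ rows such that*

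$$K_x=\int_\Omega a_\omega c_\omega^*\,d\omega,\qquad |e_z^*a_\omega|+|e_z^*c_\omega|\le Cp_{N(\omega)}(z-x).\tag{7}$$

*On the two copies of $[0,1)$, the pair $(a_\omega,c_\omega)$ equals $N^{-1/2}(u_r,v_r)$ and $N^{-1/2}(v_r,u_r)$, respectively.*

*Proof.* Integrating each entry shows that

$$K_x=\int_0^1(u_rv_r^*+v_ru_r^*)\,dr-H_x,\qquad (H_x)_{st}=\frac{e^{i(s-t)x}}{T+|s-t|}.$$

Summing geometric series gives $|e_z^*u_r|,|e_z^*v_r|\le\min(N,C/\langle z-x\rangle)$, as required.

The matrix $H_x$ is nonnegative definite, because $1/(T+|t|)=\int_0^1r^{T-1}r^{|t|}dr$. At the extra point, take $a_\omega=-c_\omega=H_x^{1/2}$. Then

$$|e_z^*a_\omega|^2=\sum_{t\in\mathbb Z}\frac{(T-|t|)_+}{T+|t|}e^{it(x-z)}.$$

The coefficients sum to at most $T$. They are convex for $t\ge0$, so their absolute second differences sum to at most $8/T$. Two summations by parts give $|e_z^*a_\omega|^2\le\min(T,C/(T\langle z-x\rangle^2))$. ∎

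Each set $\{2^j\le N<2^{j+1}\}$ has measure at most $C$. Also $M/N+M\eta\ge(M/N)^{1/2}(1+M\eta)^{1/2}$ for $M\ge N$. Writing $k_\eta(\omega,\omega')$ for $k_\eta$ at the two scales, we obtain

$$\sup_\omega\int_\Omega k_0(\omega,\omega')\,d\omega'\le C,\tag{8}$$

$$\iint_{N\vee N'\ge n}k_\eta\,d\omega\,d\omega'+\int_{N\ge n}k_\eta(\omega,\omega)\,d\omega\le C\sum_{j\ge0,\ 2^{j+1}>n}(1+2^j\eta)^{-\epsilon/2}.\tag{9}$$

For $0<\eta\le\pi$, the right side of (9) is at most $C\log(4/\eta)$ and tends to zero as $n\to\infty$. It does not depend on $T$.

For $\rho<1$, let $K_x^\rho=\int_0^\rho(u_rv_r^*+v_ru_r^*)\,dr$, and let $K_x^1=K_x$. Put $K_\lambda^\rho=K_{\lambda_1}^\rho\otimes K_{\lambda_2}^\rho$. The superscript $1$ will be omitted.

In one or two dimensions, let $\Gamma(F)$ be the mean of $F(z)e_ze_z^*$ over the torus, where $e_z=e_{z_1}\otimes e_{z_2}$ in two dimensions. Then $\mathbf Y=2\pi\Gamma(f)^{1/2}\zeta$ for a standard normal vector $\zeta$. Define

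$$B_\lambda^\rho=\frac{\Gamma(f)^{1/2}K_\lambda^\rho\,\Gamma(f)^{1/2}}{f(\lambda)},\qquad A_\lambda^\rho=\frac{B_\lambda^\rho+B_{-\lambda}^\rho}2,\qquad J_\lambda^\rho=\zeta^\top A_\lambda^\rho\zeta-\operatorname{tr}A_\lambda^\rho.$$

The matrices $A_\lambda^\rho$ are real and symmetric, and

$$I_T^*(\lambda)=f(\lambda)(m_\lambda+J_\lambda),\qquad m_\lambda=\operatorname{tr}A_\lambda,\qquad V_\lambda^2:=EJ_\lambda^2=2\operatorname{tr}A_\lambda^2.$$

Below, $\Lambda$ denotes any bound of the form $C(1+|\log\eta|)^C$, with $C$ independent of $T$ and $\rho$. For one frequency, $\eta$ is the least of the numbers $\tau_i(\lambda_i)$ and $\langle2\lambda_i\rangle$. For a pair, the minimum also includes the same numbers for $\lambda'$ and the distances $\langle\lambda_i\pm\lambda_i'\rangle$. Since $f\in L_q$, both $f\Lambda$ and $f(\lambda)f(\lambda')\Lambda$ are integrable.

**Lemma 3.** *For regular frequencies and pairs, and $\rho,\rho'\in(0,1]$:*

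*(a) $\|A_\lambda^\rho\|\le C$ and $\|A_\lambda^\rho A_{\lambda'}^{\rho'}\|_1\le\Lambda$;*

*(b) $\lim_{\rho\uparrow1}\limsup_{T\to\infty}\sup_{\rho'}\|(A_\lambda-A_\lambda^\rho)A_{\lambda'}^{\rho'}\|_1=0$;*

*(c) $|m_\lambda|+|V_\lambda-2L|+|\operatorname{tr}A_\lambda^3|\le\Lambda$, and $m_\lambda\to1$, $V_\lambda-2L\to b(\lambda)$.*

*Proof.* Taking tensor products in (7) represents $K_\lambda$ as an integral over $\Omega^2$. For any two factors $a,a'$ in such representations,

$$\|a^*\Gamma(F)a'\|_1\le C\int|F(z)|\,|e_z^*a|\,|e_z^*a'|\,dz.\tag{10}$$

For a factor belonging to $\lambda$, put $\tilde a=\Gamma(f)^{1/2}a/\sqrt{f(\lambda)}$. If $a'$ belongs to $\lambda'$, then (4) and (10) give

$$\|\tilde a^*\tilde a'\|_1\le C\prod_{i=1}^2k_{\langle\lambda_i-\lambda_i'\rangle}(\omega_i,\omega_i').\tag{11}$$

This also holds for $\lambda'=\pm\lambda$. In particular, $\|\tilde a\|\le C$.

By (8), (11) and the Schur test, the maps $\xi\mapsto(\tilde a_\omega^*\xi)_\omega$ and $\xi\mapsto(\tilde c_\omega^*\xi)_\omega$ into $L_2(\Omega^2)$ have bounded norms. Since $B_\lambda^\rho$ is the integral of $\tilde a_\omega\tilde c_\omega^*$ over a subset of $\Omega^2$, we get $\|B_\lambda^\rho\|\le C$.

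Multiplying two such integrals and using (9) and (11) gives

$$\|B_\lambda^\rho B_{\lambda'}^{\rho'}\|_1\le C\prod_{i=1}^2\log\frac4{\langle\lambda_i-\lambda_i'\rangle}.\tag{12}$$

This proves (a). The difference $B_\lambda-B_\lambda^\rho$ involves only points where one of the scales is at least $\min(T,1/(1-\rho))$. Hence (9) also proves (b).

For (c) we use, in one or two dimensions, the identity

$$\operatorname{tr}(K\Gamma(F))^p=\int\operatorname{tr}\prod_{j=1}^p\big(c_{\omega^j}^*\Gamma(F)a_{\omega^{j+1}}\big)\,d\omega^1\cdots d\omega^p,\qquad \omega^{p+1}=\omega^1,\quad p\le3.\tag{13}$$

*One dimension.* Let $x=\lambda_i$ and $t_{p,i}=\operatorname{tr}(K_x\Gamma(h_i))^p$. Direct summation gives $\operatorname{tr}K_x=1$, $\operatorname{tr}K_x^2=2L$, and

$$0\le\operatorname{tr}K_x^3\le6\sum_{j,k\le T,\ j+k>T}\frac1{jk}\le24.$$

Replace $h_i$ by $1$ in (13), one factor at a time. By (4) and (10), factors containing $h_i$ or $1$ are bounded by $Ck_0$. Since $g$ is Lipschitz, (5) bounds the factor containing $h_i-1$ by $Ck_{\tau_i(x)}$. Thus (8) and (9) yield

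$$|t_{p,i}-\operatorname{tr}K_x^p|\le\Lambda.$$

For $p=1,2$, (9) also shows that large scales contribute uniformly little to this difference. Its limit can therefore be found by replacing $K_x$ with $K_x^\rho$, letting $T\to\infty$, and then letting $\rho\uparrow1$.

For fixed $r,s<1$, the Riemann–Lebesgue lemma gives $v_r^*\Gamma(h_i)u_s\to0$, while

$$u_r^*\Gamma(h_i)u_s=v_s^*\Gamma(h_i)v_r\to R_i(r,s).$$

With $1$ in place of $h_i$, the last limit is $1/(1-rs)$. Consequently (2) converges absolutely, $t_{1,i}\to1$, and $t_{2,i}-2L\to2b_i(\lambda)$.

*Two dimensions.* The function $g(z)-g(z_1,\lambda_2)g(\lambda_1,z_2)/g(\lambda)$ is Lipschitz and vanishes when $z_1=\lambda_1$ or $z_2=\lambda_2$. Hence

$$\Big|\frac{f(z)}{f(\lambda)}-h_1(z_1)h_2(z_2)\Big|\le C\prod_{i=1}^2\frac{f_i(z_i)\langle z_i-\lambda_i\rangle^{1/2}}{f_i(\lambda_i)}.$$

The same replacement argument, with (5) in both coordinates, gives

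$$|\operatorname{tr}B_\lambda^p-t_{p,1}t_{p,2}|\le\Lambda,\qquad p=1,2,3.$$

For $p=1$ this difference tends to zero. Indeed, large scales are negligible by (9), and $\operatorname{tr}(K_\lambda^\rho\Gamma(F))\to0$ for integrable $F$ and $\rho<1$. Thus $m_\lambda\to1$.

Finally, $\|B_\lambda B_{-\lambda}\|_1\le\Lambda$ by (12). It follows that $|\operatorname{tr}A_\lambda^3|\le\Lambda$ and

$$V_\lambda^2=t_{2,1}t_{2,2}+O(\Lambda)=4L^2+2L\sum_{i=1}^2(t_{2,i}-2L)+O(\Lambda).$$

Dividing $V_\lambda^2-4L^2$ by $V_\lambda+2L$ completes the proof. ∎

**Lemma 4.** *For every test function $\phi$, $E\big(\int_\Pi\phi fJ_\lambda\,d\lambda\big)^2=O(T^{-c})$.*

*Proof.* By the Hausdorff–Young inequality, $\gamma\in\ell_p$ with $p=q/(q-1)\ge2$. Isserlis' formula and Hölder's inequality give $\operatorname{Var}\hat\gamma_T(t)\le2\|\gamma\|_{\ell_p}^2n_t^{-2/p}$. The integral equals $\sum_t\hat\phi(t)(\hat\gamma_T(t)-\gamma(t))$, summed over $|t_1|,|t_2|<T$. Its standard deviation is therefore at most

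$$C\Big(\sum_{|t|<T}\frac1{(1+|t|)(T-|t|)^{1/p}}\Big)^2\le CT^{-2/p}\log^2T.\qquad∎$$

For a test function $\phi$, put

$$Q_T^\rho=\int_\Pi\phi f\,\big[(J_\lambda^\rho)^2-E(J_\lambda^\rho)^2\big]d\lambda,\qquad Q_T=Q_T^1.$$

**Lemma 5.** *The limit $Z(\phi)$ exists, $Q_T\xrightarrow{D}2Z(\phi)$, and $Q_T-E[Q_T\mid\mathcal C_T]\to0$ in mean square.*

*Proof.* Centred quadratic forms $\xi_j$ in $\zeta$ with real symmetric matrices $M_j$ satisfy

$$\begin{aligned}\operatorname{Cov}(\xi_1\xi_2,\xi_3\xi_4)={}&4\operatorname{tr}(M_1M_3)\operatorname{tr}(M_2M_4)+4\operatorname{tr}(M_1M_4)\operatorname{tr}(M_2M_3)\\&+16\operatorname{tr}(M_1M_2M_3M_4+M_1M_2M_4M_3+M_1M_3M_2M_4).\end{aligned}\tag{14}$$

Take $\xi_{1,2}=J_\lambda\mp J_\lambda^\rho$ and $\xi_{3,4}=J_{\lambda'}\mp J_{\lambda'}^\rho$. In every term, $M_1$ is cyclically adjacent to $M_3$ or $M_4$. By Lemma 3(a), the covariance is bounded in modulus by $\Lambda\sup_{\rho'}\|(A_\lambda-A_\lambda^\rho)A_{\lambda'}^{\rho'}\|_1$. Lemma 3(b) and dominated convergence give

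$$\lim_{\rho\uparrow1}\limsup_{T\to\infty}E(Q_T-Q_T^\rho)^2=0.\tag{15}$$

Fix $\rho<1$, and extend the observations by zero outside $D_T$. Let $W_{\rho,T}^\pm$ be given by (3) with

$$U_t^+=Y_t,\quad \tilde U_t^+=Y_{(T-1,T-1)-t},\quad U_t^-=Y_{(0,T-1)+t},\quad \tilde U_t^-=Y_{(T-1,0)-t}.$$

Expanding $K_{\lambda_1}^\rho\otimes K_{\lambda_2}^\rho$ into its four terms gives the exact identity

$$(2\pi)^{-2}\,\mathbf Y^\top K_\lambda^\rho\mathbf Y=2\operatorname{Re}\sum_\pm e^{-i(T-1)(\lambda_1\pm\lambda_2)}W_{\rho,T}^\pm(\lambda).\tag{16}$$

The series (3) converge geometrically in $L_4(P)$, uniformly in $T$ and $\lambda$, and $\phi/f$ is bounded. Restricting them to $k_1,k_2\le M$ therefore changes $Q_T^\rho$ and $Z_\rho(\phi)$ by amounts that vanish in mean square as $M\to\infty$, uniformly in $T$.

Since $\gamma(t)\to0$, the four corner blocks of fixed size converge jointly to independent blocks. For the same reason, the mean of (16) tends to zero uniformly in $\lambda$.

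The square of (16) is $2|W_{\rho,T}^+|^2+2|W_{\rho,T}^-|^2$ plus terms carrying a factor $e^{2i(T-1)j\cdot\lambda}$ with $j\in\mathbb Z^2\setminus\{0\}$. After integration against $\phi/f$, these terms vanish in mean square by the Riemann–Lebesgue lemma. Hence $Q_T^\rho\xrightarrow{D}2Z_\rho(\phi)$, jointly for finitely many values of $\rho$.

By Fatou's lemma,

$$4E(Z_\rho(\phi)-Z_{\rho'}(\phi))^2\le\liminf_{T\to\infty}E(Q_T^\rho-Q_T^{\rho'})^2.$$

Together with (15), this shows that $Z_\rho(\phi)$ is Cauchy and that $Q_T\xrightarrow{D}2Z(\phi)$. The restricted series are $\mathcal C_T$-measurable for large $T$, which proves the last assertion. ∎

**Proof of Theorem 1.** The first two assertions follow from Lemma 3(c). For a regular pair, $sJ_\lambda/V_\lambda+tJ_{\lambda'}/V_{\lambda'}$ is a centred quadratic form. By Lemma 3, its variance tends to $s^2+t^2$ and the norm of its matrix tends to zero. All its cumulants of order at least three therefore vanish in the limit.

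Thus the two normalized ordinates converge to independent standard normal variables. Each is negative with probability tending to $1/2$, and both are negative with probability tending to $1/4$. By bounded convergence, the mean of the area in question tends to half the area of $B$, and its variance tends to zero. ∎

**Proof of Theorem 2.** Let $G_T=\{\lambda:V_\lambda\ge L\}$. Outside $G_T$ we have $|V_\lambda-2L|>L$. Lemma 3(c) then gives $1_{G_T^c}\le\Lambda L^{-3}$. Also $V_\lambda\le\Lambda L$ everywhere.

On $G_T$, Lemma 6 of the Appendix applies to $X=J_\lambda/V_\lambda$ and $\alpha=m_\lambda/V_\lambda$, with $\delta=\Lambda/L$. Its hypotheses follow from Lemma 3, since $EJ_\lambda^3=8\operatorname{tr}A_\lambda^3$.

(a) Use $x_+=(x+|x|)/2$. The first assertion of Lemma 6 gives

$$\frac{EI_T^+(\lambda)}{f(\lambda)}=\frac{m_\lambda}2+\frac{V_\lambda}{\sqrt{2\pi}}+O(\Lambda/L)$$

on $G_T$. The bound on $1_{G_T^c}$ extends this to all regular $\lambda$. Lemma 3(c) and dominated convergence prove (a).

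(b), (c) Let $\mathcal R_\lambda$ be the remainder in Lemma 6. On $G_T$,

$$\frac{I_T^+-EI_T^+}f-\frac{J_\lambda}2=\frac1{\sqrt{2\pi}\,V_\lambda}\Big(m_\lambda J_\lambda+\frac{J_\lambda^2-V_\lambda^2}2\Big)+\frac{V_\lambda\mathcal R_\lambda}2.\tag{17}$$

Outside $G_T$, the left side has $L_2(P)$ norm at most $L$. Its integral against $\phi f$ over that set therefore has norm $O(L^{-2})$. On $G_T^2$, Lemma 6 gives $V_\lambda V_{\lambda'}|E\mathcal R_\lambda\mathcal R_{\lambda'}|\le\Lambda L^{-4}$. Hence the integral of the last term in (17) also has norm $O(L^{-2})$.

The coefficients $1_{G_T}L/V_\lambda$ and $1_{G_T}Lm_\lambda/V_\lambda$ are bounded by $\Lambda$ and tend to $1/2$. By (14) and Lemma 3(a),

$$|\operatorname{Cov}(J_\lambda,J_{\lambda'})|+|\operatorname{Cov}(J_\lambda^2,J_{\lambda'}^2)|\le\Lambda.$$

Dominated convergence allows us to replace both coefficients by $1/2$. Therefore, in mean square,

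$$\Delta_T(\phi)=\Big(\frac L2+\frac1{2\sqrt{2\pi}}\Big)\int_\Pi\phi fJ_\lambda\,d\lambda+\frac{Q_T}{4\sqrt{2\pi}}+o(1).$$

Lemmas 4 and 5 now give (b) and (c).

(d) The variable $Z(\phi)$ lies in the sum of the Wiener chaoses of orders two and four. We use two known facts about an element of a finite sum of chaoses whose highest nonzero component has order $n\ge1$. It has a density (Shigekawa 1980). For large $x$, the probability that its modulus exceeds $x$ lies between $e^{-Cx^{2/n}}$ and $e^{-cx^{2/n}}$ (Janson 1997, Theorem 6.12). It remains to show that the fourth component of $Z(\phi)$ is nonzero.

Since $1/f$ is bounded, the closed linear span of $Y$ contains a system biorthogonal to $(Y_t)$. Let $(y_k)$ be a real finitely supported sequence on $\mathbb N_0^2$. Choose $\xi$ in the span of $U^+$ and $\tilde\xi$ in the span of $\tilde U^+$ such that, for $k\in\mathbb N_0^2$,

$$E\xi U_k^+=1_{\{k=0\}},\qquad E\tilde\xi\tilde U_k^+=(k_1+1)(k_2+1)y_k.$$

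The variable $\Xi=(\xi^2-E\xi^2)(\tilde\xi^2-E\tilde\xi^2)$ belongs to the fourth chaos. Applying Isserlis' formula to (3) and letting $\rho\uparrow1$ gives

$$E[Z(\phi)\Xi]=\frac4{(2\pi)^4}\int_\Pi\frac\phi f\,\Big|\sum_ky_ke^{ik\cdot\lambda}\Big|^2d\lambda.$$

If this vanished for all $(y_k)$, polarization would give $\int_\Pi(\phi/f)\cos(t\cdot\lambda)\,d\lambda=0$ for all $t\in\mathbb Z^2$. The even function $\phi$ would then vanish a.e. ∎

**Proof of Theorem 3.** Put $\ell_i(\lambda)=-2\log|2\cos\lambda_i-2\cos\nu_i|$ and $\ell=(\ell_1,\ell_2)^\top$. Then

$$\log\Psi(\lambda,\theta)=\theta\cdot\ell(\lambda)-\Phi(\theta),\qquad \Phi(\theta)=\log\int_\Pi we^{\theta\cdot\ell}.$$

The function $\Phi$ is smooth and has a positive definite Hessian, because $1,\ell_1,\ell_2$ are linearly independent. Moreover, $\nabla^2\Phi(\theta_0)=\mathbf S/\sigma^2(\theta_0)$ and $\int_\Pi f\boldsymbol\phi=0$.

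Since $a_i>1$, the functions $w$ and $w\ell_i$ have continuous first derivatives and a continuous mixed second derivative. One integration by parts in each variable shows that they are test functions. Theorem 2 with $\phi=w$ proves (c).

Let $\mathbf n_T=\int_\Pi\boldsymbol\phi I_T^+$. By convexity and the inverse function theorem,

$$\nabla\Phi(\hat\theta_T^+)-\nabla\Phi(\theta_0)=\frac{\mathbf n_T}{\hat\sigma_T^{2+}},\qquad \nabla\Phi(\theta_T)-\nabla\Phi(\theta_0)=\frac{E\mathbf n_T}{E\hat\sigma_T^{2+}},$$

whenever the right sides are small enough. Theorem 2 and the Cramér–Wold device give

$$E\mathbf n_T\to\frac1{\sqrt{2\pi}}\int_\Pi fb\,\boldsymbol\phi,\qquad L(\mathbf n_T-E\mathbf n_T)\xrightarrow{D}\frac{Z(\boldsymbol\phi)}{\sqrt{8\pi}},$$

$$E\hat\sigma_T^{2+}\sim\frac{2L\sigma^2(\theta_0)}{\sqrt{2\pi}},\qquad \hat\sigma_T^{2+}-E\hat\sigma_T^{2+}=O_P(1/L).$$

The difference between the two right sides is therefore $(\mathbf n_T-E\mathbf n_T)/\hat\sigma_T^{2+}+O_P(L^{-3})$. Applying the continuously differentiable local inverse of $\nabla\Phi$ proves (a) and the convergence in (b). Every nontrivial linear combination of the coordinates of $\boldsymbol\phi$ is even and not a.e. zero, so Theorem 2(d) applies. ∎

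## 5 The size of the bias

This section shows that $\beta$ is typically nonzero. Let $\operatorname{Cov}_w$ denote covariance under the probability density $w\Psi(\cdot,\theta_0)$ on $\Pi$. Let $\kappa$ be the least eigenvalue of $\Sigma=\operatorname{Cov}_w(\ell,\ell)$.

**Proposition 1.** *Under the assumptions of Theorem 3,*

$$\big|\beta+\tfrac14(1,1)^\top\big|\le C\kappa^{-1/2},$$

*where $C$ does not depend on $w$. The eigenvalue $\kappa$ can be made arbitrarily large by the choice of $w_0$. Moreover, $\beta\ne0$ for a set of admissible $w_0$ that is open and dense in the uniform norm.*

*Proof.* We first show that $b_i(\lambda)=\log\tau+O(1)$ uniformly, where $\tau=\tau_i(\lambda_i)$. Let $N\le M$ be the numbers $1/(1-r)$ and $1/(1-s)$ in increasing order. By (4), (5) and (9), the region $M\ge1/\tau$ contributes $O(1)$ to (2). This settles the case $\tau\ge1$.

For $\tau<1$, the remaining region is $[0,1-\tau]^2$. The integral of $(1-rs)^{-2}$ over it equals $-\log(1-(1-\tau)^2)=-\log\tau+O(1)$.

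To bound $R_i$ there, choose $x'$ with $\langle x'-\lambda_i\rangle\le1/M$ and $\tau_i(x')\ge1/(4M)$. Moving the centres of $p_N$ and $p_M$ to $x'$ changes each by at most a factor of two. By (4),

$$|R_i(r,s)|\le C\sqrt{NM}\,(M\tau)^{2d_i}k_0(N,M).$$

Since $d_i>0$, the integral of $|R_i|^2$ over this square is at most $C\sum_{2^j\le1/\tau}(2^j\tau)^{4d_i}\le C$.

Thus $b=-\frac12(\ell_1+\ell_2)+b_0$, where $b_0$ is bounded and does not depend on $w$. Hence

$$\beta=\tfrac12\Sigma^{-1}\operatorname{Cov}_w(\ell,b)=-\tfrac14(1,1)^\top+\tfrac12\Sigma^{-1}\operatorname{Cov}_w(\ell,b_0).$$

By Bessel's inequality, the last term has norm at most $\frac12\kappa^{-1/2}\sup|b_0|$.

For a product weight, $\Sigma$ is diagonal. Choose each factor of $w_0$ as a small constant plus even smooth bumps, so that the corresponding marginal has about half its mass near $0$ and half near $\pm x_i$. The variance of $\ell_i$ can be made arbitrarily large by taking $x_i$ close to $\nu_i$. In particular, $\beta\ne0$ for some admissible $w_0^\circ$.

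Finally, $\beta=0$ exactly when

$$\int_\Pi fw\int_\Pi fwb\,\ell-\int_\Pi fwb\int_\Pi fw\,\ell=0.$$

The left side is a continuous quadratic function of $w_0$. Along $w_0+tw_0^\circ$, it is a polynomial in $t$ with nonzero leading coefficient, so it vanishes for at most two values of $t$. This proves openness and density. ∎

For weights with large $\kappa$, clipping therefore lowers each estimated parameter asymptotically by about $1/(4\log T)$. This leading term is still $0.036$ on a $1000\times1000$ grid.

## 6 Directions for future research

The proofs use Gaussianity. For non-Gaussian linear fields, Theorem 2(c) suggests that the limit should depend on the whole distribution of the innovations, because no averaging takes place in the corners.

It would also be useful to study clipping of the periodogram of Robinson and Vidal Sanz (2006), which omits the largest lags. The question is how many lags must be removed to recover the rate $T$. Contrasts evaluated on a discrete frequency grid, and lattices of other dimensions, are not treated here.

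## Appendix

**Lemma 6.** *Let $A,A'$ be real symmetric matrices, and suppose that $X=\zeta^\top A\zeta-\operatorname{tr}A$ and $X'=\zeta^\top A'\zeta-\operatorname{tr}A'$ have unit variances. Let $\alpha,\alpha'\in\mathbb R$ and $\delta>0$ satisfy*

$$\|A\|,\ \|A'\|,\ |\alpha|,\ |\alpha'|\le\delta,\qquad \|AA'\|_1,\ |EX^3|,\ |EX'^3|\le\delta^2.$$

*Put*

$$\mathcal R=|X+\alpha|-E|X+\alpha|-\sqrt{2/\pi}\,\Big(\alpha X+\frac{X^2-1}2\Big),$$

*and define $\mathcal R'$ likewise. Then, with an absolute constant $C$,*

$$\big|E|X+\alpha|-\sqrt{2/\pi}\big|\le C\delta^2,\qquad |E\mathcal R\mathcal R'|\le C\delta^6.$$

*The first bound needs only the hypotheses on $X$ and $\alpha$.*

*Proof.* The fourth moments of $X$ and $X'$ are at most $15$, so both bounds are trivial for $\delta>1/2$. Assume $\delta\le1/2$, and put $t_0=1/(32\delta)$.

*Step 1: characteristic functions.* Let $\varphi(t)=Ee^{itX}$. For $|t|\le t_0$,

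$$\log\varphi(t)=\sum_{k\ge2}\frac{(2it)^k}{2k}\operatorname{tr}A^k,\qquad |\operatorname{tr}A^k|\le\frac{\delta^{k-2}}2.$$

Since also $|EX^3|\le\delta^2$, on this range

$$|\varphi(t)|\le e^{-t^2/4},\qquad |\varphi(t)-e^{-t^2/2}|\le C\delta^2(|t|^3+t^4)e^{-t^2/4}.\tag{18}$$

Now let $\max(|s|,|t|)\ge t_0$, and put $y=\delta(|s|+|t|)\ge1/32$. The eigenvalues $\mu_j$ of $sA+tA'$ satisfy $|\mu_j|\le y$. Since $|EXX'|\le2\delta^2\le1/2$, they also satisfy $\sum\mu_j^2\ge y^2/(8\delta^2)$. By concavity of the logarithm,

$$|Ee^{isX+itX'}|=\prod_j(1+4\mu_j^2)^{-1/4}\le(1+4y^2)^{-1/(32\delta^2)}\le e^{-c/\delta^2}=:\varepsilon_\delta.\tag{19}$$

The first assertion follows from (18), the case $t=0$ of (19), and the identity

$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos tx}{t^2}\,dt.\tag{20}$$

Write $\mathcal R=\mathcal R_0+\mathcal R_1$, where $\mathcal R_1$ is the centred contribution of $t>t_0$ to (20) at $x=X+\alpha$. Split $\mathcal R'$ in the same way.

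*Step 2: the range $t\le t_0$.* Define the Appell polynomials by $e^{zX}/Ee^{zX}=\sum_{p\ge0}z^pP_p$, and define $P_p'$ from $X'$. The series converge in $L_2(P)$ for $|z|<1/(4\delta)$. We have $P_0=1$, $P_1=X$ and $P_2=(X^2-1)/2$. For $|z|,|z'|\le2t_0$,

$$\sum_{p,p'\ge0}z^pz'^{p'}E[P_pP'_{p'}]=\exp\sum_{k\ge2}\frac{2^{k-1}}k\operatorname{tr}\big[(zA+z'A')^k-(zA)^k-(z'A')^k\big].$$

Every mixed word of length $k$ contains $AA'$ after a cyclic shift, so its trace is at most $\delta^k$ in modulus. There are fewer than $2^k$ such words. The exponent therefore has modulus at most one, and Cauchy's estimates give

$$|E[P_pP'_{p'}]|\le e\,(2t_0)^{-p-p'}.\tag{21}$$

The centred contribution of $t\le t_0$ to (20) equals $\sum_{p\ge1}g_pP_p$, where

$$g_p=-\frac2\pi\int_0^{t_0}\operatorname{Re}\big[(it)^pe^{it\alpha}\varphi(t)\big]\frac{dt}{t^2}.$$

By (18),

$$g_1=\sqrt{2/\pi}\,\alpha+O(\delta^2),\qquad g_2=\sqrt{2/\pi}+O(\delta^2),\qquad |g_p|\le Ct_0^{p-3}\quad(p\ge3).$$

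Hence $\mathcal R_0=\sum_{p\ge1}\tilde g_pP_p$ with $|\tilde g_p|\le C\delta^3t_0^p$ for every $p$. By (21),

$$|E\mathcal R_0\mathcal R_0'|\le C\delta^6\sum_{p,p'\ge1}2^{-p-p'}=C\delta^6.$$

*Step 3: the range $t>t_0$.* Let $\xi=\cos s(X+\alpha)$ with $s\ge t_0$. By (19), $|\operatorname{Cov}(\xi,e^{itX'})|\le2\varepsilon_\delta$ for every real $t$. Thus

$$\int_0^\infty\big|\operatorname{Cov}(\xi,\cos t(X'+\alpha'))\big|\frac{dt}{t^2}\le\int_0^\infty\min(2\varepsilon_\delta,Ct^2)\frac{dt}{t^2}\le C\sqrt{\varepsilon_\delta}.$$

Approximate $X'$ by $t^{-1}\sin tX'$ and $X'^2$ by $2t^{-2}(1-\cos tX')$, with $t=\varepsilon_\delta^{1/4}$. Both errors are $O(t^2)$ in $L_1(P)$. Hence the covariances of $\xi$ with $X'$ and $X'^2$ are also $O(\sqrt{\varepsilon_\delta})$.

Integrating over $s\ge t_0$ against $s^{-2}ds$ gives

$$|E\mathcal R_1\mathcal R_0'|+|E\mathcal R_1\mathcal R_1'|\le C\sqrt{\varepsilon_\delta}\le C\delta^6.$$

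By symmetry, the same bound holds for $E\mathcal R_0\mathcal R_1'$. ∎
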